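\documentclass[11pt,fleqn]{article}
\usepackage{palatino,geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\mn}[1]{\left\|#1\right\|_\infty}

\title{Smoothed Q-learning Needs Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At horizon $H=1/(1-\gamma)$, Q-learning uses a factor $H$ more samples than necessary, a loss usually blamed on the max in its target. Smoothed Q-learning substitutes an average over actions for this max. We prove that no average computed from the current values improves the worst-case rate, however it is chosen or scheduled. In particular, the $H^4/\eps^2$ lower bound for Q-learning holds for every such target. We then let the average depend on a finite memory and find how much is needed. For shift-invariant rules on two-action problems with a given noise level, $\Theta(\log H)$ extra bits per state are necessary and sufficient for the optimal rate. A bounded number of bits gains at most logarithmic factors.
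\end{abstract}

\section{Overestimation and Sample Complexity}

Take a Markov Decision Process (MDP) with $S$ states, at most $A$ actions in each, discount $\gamma<1$ and horizon $H=1/(1-\gamma)$. If action $a$ in state $s$ produces reward $r$ and next state $s'$, the optimal values satisfy
\begin{equation}
Q_*(s,a)=\E\left[r+\gamma V_*(s')\right],\qquad V_*(s)=\max_aQ_*(s,a).
\end{equation}
Q-learning moves each entry of a table $Q_t$ towards the target $r+\gamma\max_aQ_t(s',a)$. A maximum of noisy entries is biased upwards \cite{dql}. Barber \cite{barber} therefore proposed Smoothed Q-learning, whose target is an average over actions, as in Expected Sarsa \cite{sarsa}. He sketched a convergence proof for averages that become greedy, and gave an example in which smoothing reduces overestimation without slowing learning. This leaves open whether some average needs fewer samples than the max.

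There is a definite loss to recover. For rewards in $[0,1]$, accuracy $\eps$ requires $H^3/\eps^2$ samples per state-action pair, up to logarithms \cite{azar}. Li et al.\ \cite{li} showed that Q-learning with constant or rescaled linear learning rates takes $H^4/\eps^2$, again up to logarithms. The extra factor is commonly attributed to overestimation \cite[Section 4.3.3]{book}; see \cite{zhangxie} for the bias caused by ties. Averaging the iterates is efficient under a margin-type condition on the MDP \cite{polyak}. The model-free methods known to be optimal without such a condition feed further real-valued tables back into the update \cite{sidford,vrql,mdvi,clz}.

We show that the loss remains when the max is replaced by any average of the current values, and we determine the order of the memory needed to remove it. We know of no earlier lower bound covering all such targets, or targets with finite memory.

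Several ideas come from elsewhere. The mean of a statistic is smooth in a Gaussian location parameter and so cannot follow the kink of a maximum \cite{hirano,cailow}. Finite-memory testing goes back to Hellman and Cover \cite{hellman}, and its time-varying form is known as the coin problem \cite{brody,bgz}. Our setting differs in that the memory reads a correlated real-valued table, which itself retains information, and its outputs are accumulated by the learning recursion.

\section{Smoothing with Memory}

Sampling is synchronous. In each round $t=0,\dots,T-1$, every pair $(s,a)$ receives an independent sample $(r_t,s'_t)$. From $Q_0=0$, Smoothed Q-learning performs
\begin{equation}\label{eq:update}
Q_{t+1}(s,a)=(1-\alpha_t)Q_t(s,a)+\alpha_t\left(r_t+\gamma V_t(s'_t)\right),\quad V_t(s)=\sum_aq_t(a|s)Q_t(s,a),
\end{equation}
where $q_t(\cdot|s)$ is a distribution and the learning rates $\alpha_t\in[0,1]$ are deterministic. The output is $\hat Q=\sum_{k=0}^Tp_kQ_k$ for a deterministic probability vector $p$. This includes the last iterate and Polyak averaging. The method has \emph{accuracy $\eps$} on a class of MDPs if $\E(\hat Q(s,a)-Q_*(s,a))^2\le\eps^2$ for every pair in every MDP of the class.

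A smoothing rule has \emph{$m$ memory states} if each $s$ carries a register $z_t(s)\in\{1,\dots,m\}$, initially $1$, and
\begin{equation}
\big(q_t(\cdot|s),\,z_{t+1}(s)\big)=F\big(t,\,s,\,Q_t(s,\cdot),\,z_t(s),\,\omega\big).
\end{equation}
Here $F$ is any measurable function and $\omega$ is randomness independent of the data. The rule is \emph{memoryless} if $m=1$. It is \emph{shift invariant} if adding a constant to the row $Q_t(s,\cdot)$ leaves $F$ unchanged. The rule, learning rates and output weights may all be tuned to $H$, $T$, $\eps$, $S$, $A$ and the class. The clock and the random numbers are not charged as memory.

\subsection{Smoothing Choices}

\begin{description}
\item[Memoryless] The max, and the softmax and clipped max of \cite{barber} under any schedule, are memoryless and shift invariant. Visit counts add nothing here, since they all equal $t$.

\item[Sticky] A rule that keeps using one action until another overtakes it by some margin has $m=A$.

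\item[Counters] Let $G_t(s,a)$ start at zero, and set
\begin{equation}\label{eq:counter}
\begin{split}
V_t(s)&=\max_a\left(Q_t(s,a)-G_t(s,a)\right),\\
G_{t+1}(s,a)&=\mathrm{round}\left(G_t(s,a)+V_t(s)-Q_t(s,a)\right).
\end{split}
\end{equation}
Rounding is random and unbiased, to one of the two neighbouring points of a grid containing zero, with a cap on the largest value. The counters stay non-negative, and one in each row is zero. Thus $V_t(s)$ lies between the extremes of $Q_t(s,\cdot)$ and is an average as in (\ref{eq:update}). Without rounding, this is the telescoping target of dynamic policy programming and mirror descent value iteration \cite{dpp,mdvi}.
\end{description}

\subsection{Sample Complexity}

Let $\cM_\sigma$ be the class of MDPs in which the mean rewards lie in $[-\sigma,\sigma]$ and $r+\gamma V_*(s')-Q_*(s,a)$ is $\sigma$-sub-Gaussian for every pair. For small $\eps$, the optimal number of rounds on this class is $\sigma^2H^2/\eps^2$, while Q-learning takes $\sigma^2H^3/\eps^2$, both up to logarithms (see \cite{cone} and the proofs below).

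Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $H$ exceeds an absolute constant.

\begin{theorem}[No memory]\label{th:none}
Consider any memoryless rule.
\begin{itemize}
\item[(a)] Suppose it is shift invariant. For all learning rates and output weights, accuracy $\eps\le\sigma$ on $\cM_\sigma$ requires $T\ge c\sigma^2H^3/\eps^2$.
\item[(b)] Suppose the learning rates are non-increasing and $\hat Q=Q_T$; shift invariance is not assumed. On MDPs with deterministic rewards in $[0,1]$, $\lceil H\rceil+3$ states and at most two actions per state, accuracy $\eps\le cH^{-3/2}$ requires $T\ge cH^4/\eps^2$.
\end{itemize}
\end{theorem}

In the worst case, then, the max is already an optimal memoryless target up to logarithms. Our main result is that a small memory cannot close the gap either.

\begin{theorem}[Little memory]\label{th:little}
Consider a shift-invariant rule with $m\ge2$ memory states, non-increasing learning rates and any output weights. Let $\eps\le\sigma$ and $L=\log(H\sigma/\eps)$. Accuracy $\eps$ on $\cM_\sigma$ requires
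\begin{equation}
T\ge\frac{\sigma^2H^2}{\eps^2}\max\left\{\frac{H}{(CL)^{3m+5}},\ \frac{c}{L^4}\left(\frac{H}{m^3}\right)^{1/4}\right\}.
\end{equation}
For a constant learning rate, the second term can be replaced by $cL^{-3}(H/m^2)^{1/3}$.
\end{theorem}

Theorems \ref{th:none}(a) and \ref{th:little} need only MDPs with one state and two actions.

\begin{theorem}[Enough memory]\label{th:enough}
Let $\eps\le\sigma H^{-3}$ and $L=\log(SAH\sigma/\eps)$. There are a shift-invariant rule with $m\le A(CH^8L^2)^{A-1}$ and non-increasing learning rates for which the last iterate has accuracy $\eps$ on $\cM_\sigma$ after $T\le C\sigma^2H^2L^2/\eps^2$ rounds.
\end{theorem}

\begin{corollary}
Fix $k\ge3$, put $\eps=\sigma H^{-k}$, and consider the two-action MDPs in $\cM_\sigma$ with at most $H^k$ states. Allow shift-invariant rules and non-increasing learning rates, and let $H\to\infty$. The least memory that attains the optimal rate $T=H^{2+o(1)}\sigma^2/\eps^2$ satisfies
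\begin{equation}
\left(\tfrac13-o(1)\right)\log_2H\ \le\ \log_2m\ \le\ (8+o(1))\log_2H.
\end{equation}
If $m=o(\log H/\log\log H)$, the best rate is that of Q-learning, $T=H^{3+o(1)}\sigma^2/\eps^2$.
\end{corollary}

We prove Theorem \ref{th:none}(a) next. The other proofs are in the appendices.

\section{Demonstration}\label{sec:demo}

Rescale so that $\sigma=1$ and $\eps\le1$. Take one state with two actions, whose rewards are Gaussian with variance $1$ and means $\mu\pm\Delta$, where $|\mu|+|\Delta|\le1$. Let $M_t$ and $D_t$ be the half-sum and half-difference of the two entries, and write $V_t=M_t+g_t$. Then $|g_t|\le|D_t|$ and
\begin{equation}\label{eq:DM}
D_{t+1}=(1-\alpha_t)D_t+\alpha_tx_t,\qquad M_{t+1}=(1-\alpha_t/H)M_t+\alpha_t(y_t+\gamma g_t),
\end{equation}
with independent $x_t\sim N(\Delta,\frac12)$ and $y_t\sim N(\mu,\frac12)$. For a shift-invariant rule, with or without memory, $g_t$ depends only on $x_0,\dots,x_{t-1}$ and $\omega$. Write $\Phi_t(\Delta)=\E g_t$, and define
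\begin{equation}
\begin{split}
&w_{k,t}=\alpha_k\prod_{k<j<t}(1-\alpha_j),\qquad w_t=\sum_{k<t}w_{k,t}\le1,\qquad \nu_t=\sum_{k<t}w_{k,t}^2\le1,\\
&R_t=\sum_{k>t}p_k\prod_{t<j<k}(1-\alpha_j/H)\le1.
\end{split}
\end{equation}
Then $D_t\sim N(w_t\Delta,\nu_t/2)$ and $\nu_{t+1}=(1-\alpha_t)^2\nu_t+\alpha_t^2$. Telescoping gives $\sum_t\alpha_tR_t\le H$.

The half-sum of $\hat Q$ is $\sum_t\alpha_tR_t(y_t+\gamma g_t)$, and that of $Q_*$ is $H\mu+\gamma H|\Delta|$. Assume accuracy $\eps$. Comparing $\mu=\pm1$ at $\Delta=0$, and then considering the variance due to the $y_t$, we find
\begin{equation}\label{eq:basic}
\sum_t\alpha_tR_t\ge H-\eps\ge\frac H2,\qquad\sum_t\alpha_t^2R_t^2\le2\eps^2,\qquad\text{hence}\quad T\ge\frac{H^2}{8\eps^2}.
\end{equation}
Taking $\mu=0$ gives
\begin{equation}\label{eq:kink}
\Big|\sum_t\alpha_tR_t\Phi_t(\Delta)-H|\Delta|\Big|\le2\eps\qquad\text{for all }|\Delta|\le1.
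\end{equation}
So the rule must reproduce the kink of $|\Delta|$. The next lemma limits how well one noisy table can do this.

\begin{lemma}\label{lem:gauss}
Let $|g(x)|\le|x|$, $\Phi(\Delta)=\E g(\Delta+\tau Z)$ with $Z$ standard normal, and $\delta=\Phi(\Delta)+\Phi(-\Delta)-2\Phi(0)$. Then $|\delta|\le2|\Delta|+4\tau$. For $\tau>0$ we have $|\delta|\le6\Delta^2/\tau$, and $|\delta|\le2\Delta^2/\tau$ if $|\Delta|\le\tau$.
\end{lemma}
\begin{proof}
The first bound follows from $|\Phi(\Delta)|\le|\Delta|+\tau$, and it gives the second when $|\Delta|>\tau$. If $u=|\Delta|/\tau\le1$, a change of measure and Cauchy--Schwarz give
\[
|\delta|=2\left|\E g(\tau Z)\left(e^{-u^2/2}\cosh(uZ)-1\right)\right|\le2\tau\sqrt{\cosh(u^2)-1}\le2\tau u^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:none}(a)]
We first show that little learning can take place while the table is precise. For every $\theta>0$,
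\begin{equation}\label{eq:count}
\sum_{t:\,\nu_t<\theta}\alpha_t\le2+8\theta T.
\end{equation}
Put $\phi_t=\min(\nu_t,2\theta)$. Minimising over $\alpha_t$ shows that $\nu_{t+1}\ge\nu_t/(1+\nu_t)$, so $\phi_t$ never falls by more than $4\theta^2$ in a round. If $\nu_t<\theta$ and $\alpha_t\ge4\theta$, then $\nu_{t+1}-\nu_t\ge\alpha_t(\alpha_t-2\theta)$, so $\phi_t$ rises by at least $\theta\alpha_t$. These rounds therefore contribute at most $2+4\theta T$. Rounds with $\alpha_t<4\theta$ contribute at most $4\theta T$.

Now take $\theta=H/(600T)$ and $\Delta=\sqrt{\theta/32}$, which is at most $1$ by (\ref{eq:basic}). For fixed $\omega$, a memoryless $g_t$ is a function of $D_t$. By Lemma \ref{lem:gauss}, the second difference of $\Phi_t$ is at most $\Delta/2$ when $\nu_t\ge\theta$, and at most $18\Delta$ otherwise. The second difference of (\ref{eq:kink}) gives
\[
2H\Delta-8\eps\le H\Delta/2+18\Delta(2+8\theta T)\le H\Delta.
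\]
Thus $\eps\ge H\Delta/8$, which is the claim.
\end{proof}

\section{Conclusion}

Smoothing can reduce overestimation on a given problem, but without memory it leaves a bias of the same order on another. Recovering the factor $H$ takes order $\log H$ bits per state, and rounded counters achieve it.

The constant in front of $\log_2H$, between $1/3$ and $8$, remains open. We have proved the memory threshold for shift-invariant rules on $\cM_\sigma$; in the deterministic-reward model we have settled only the memoryless case. Our results also do not cover adaptive exploration, where visit counts carry information about past rewards.

\appendix

\section{Little Memory}

The proof of Theorem \ref{th:little} uses two published results.

\begin{theorem}[Bernstein \cite{bernstein}]\label{th:bern}
Every polynomial $P$ of degree at most $k$, $k\ge1$, satisfies $\max_{|x|\le1}\big|P(x)-|x|\big|\ge c/k$.
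\end{theorem}

\begin{theorem}[{\cite[Theorem 2]{chrt}}]\label{th:chrt}
If $f:\{\pm1\}^n\to\{0,1\}$ is computed by an ordered read-once branching program of width $m$, then its Fourier coefficients satisfy $\sum_{|U|=k}|\hat f(U)|\le(C\log2n)^{mk}$ for all $k$.
\end{theorem}

We will show that the sum in (\ref{eq:kink}) is close to a function bounded on a complex disc, and hence to a polynomial of low degree. Put
\[
\Gamma(m,n)=\min\left\{4(mn)^{1/3},\ (C\log2n)^m\right\}.
\]

\begin{lemma}\label{lem:matrix}
Let $K_1,\dots,K_n$ be $m\times m$ stochastic matrices. Let $\tilde K_j$ be complex matrices with row sums $1$ and $|\tilde K_j-K_j|\le\eta K_j$ entrywise. If $0<\eta\le1/\Gamma(m,n)$, then $\|\tilde K_1\cdots\tilde K_nf\|_\infty\le8\mn f$ for all $f\in\mathbb C^m$.
\end{lemma}

The first half of the proof pairs a second moment with a mean absolute difference, a device borrowed from the overhang bound of \cite{overhang}. The exponent $1/3$ also marks the transition in the coin problem \cite{bgz}.

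\begin{proof}
Let $\mn f\le1$, and suppose first that $\eta\le\frac14(mn)^{-1/3}$. Put $f_j=\tilde K_{j+1}\cdots\tilde K_nf$ and $B=\max_{j,z}|f_j(z)|$. Run the Markov chain $z_j$ with kernels $K_{j+1}$ from a time and state attaining $B$. All sums over $j$ start at that time. Define
\[
Y_j=f_j(z_j),\qquad\bar Y_j=\E[Y_{j+1}\mid z_j],\qquad d_j(z)=\E\left[|Y_{j+1}-\bar Y_j|\mid z_j=z\right].
\]
Let $P_j(z)$ be the law of $z_j$, and set $I=\sum_{j,z}P_j(z)d_j(z)$ and $J=1+\eta I$.

The rows of $\tilde K_{j+1}-K_{j+1}$ sum to zero, so $|Y_j-\bar Y_j|\le\eta d_j(z_j)$. Telescoping $\E Y_j$ gives $B\le J$. Telescoping second moments gives
\[
\sum_{j,z}P_j(z)d_j(z)^2\le\sum_j\left(\E|Y_{j+1}|^2-\E|\bar Y_j|^2\right)\le1+2B\eta I\le2J^2.
\]
Let primes denote an independent copy of the chain. Given $(z_j,z'_j)$, the mean of $|Y_{j+1}-Y'_{j+1}|$ is at least $|\bar Y_j-\bar Y'_j|$ by Jensen's inequality. When $z_j=z'_j=z$ this lower bound is zero, and applying Jensen to one copy only gives $d_j(z)$ instead. Hence
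\[
\E|Y_{j+1}-Y'_{j+1}|\ge\E|Y_j-Y'_j|-2\eta\E d_j(z_j)+\sum_zP_j(z)^2d_j(z).
\]
Summing gives $\sum_{j,z}P_j(z)^2d_j(z)\le2J$. There are at most $mn$ pairs $(j,z)$, so H\"older's inequality yields
\[
I\le(mn)^{1/3}(2J^2)^{1/3}(2J)^{1/3}\le2(mn)^{1/3}J.
\]
Thus $\eta I\le J/2$, and $B\le J\le2$.

Suppose next that $\eta\le(C\log2n)^{-m}$. Write $\tilde K_j=K_j+\eta E'_j+i\eta E''_j$ with $E'_j,E''_j$ real. Then $\tilde K_j$ is the mean of $K_j+2\eta E'_j$ and $K_j+2i\eta E''_j$. The product is therefore an average of products $\prod_j(K_j+\zeta_jE_j)$, where $|\zeta_j|=2\eta$ and both $K_j\pm E_j$ are stochastic.

Apply such a product to an indicator vector and take one coordinate. The result is multilinear in $\zeta$. On $\{\pm1\}^n$ it is the acceptance probability of a randomised width-$m$ program, which is an average of deterministic ones. Theorem \ref{th:chrt} bounds its modulus at $\zeta$ by $\sum_k2^{-k}\le2$, provided the constant in $\Gamma$ is large enough. Finally, the positive and negative parts of $\mathrm{Re}f$ and $\mathrm{Im}f$ are each averages of indicators.
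\end{proof}

The memory reads the correlated sequence $D_t$, so it is not itself a Markov chain. The next lemma deals with this. We use the setting of Section \ref{sec:demo}.

\begin{lemma}\label{lem:strip}
Let $1\le h\le H$ and $\theta=h/T\le1$. Suppose $t\le T$ and $\alpha_k\ge\theta$ for all $k<t$. If $f=f(z_t,D_t,\omega)\in[-1,1]$, then $\Delta\mapsto\E f$ extends to an entire function bounded by $8e$ on
\[
|\mathrm{Im}\,\Delta|\le\rho:=\frac{c\sqrt\theta}{\Gamma(m,3h)\sqrt{\log H}}.
\]
\end{lemma}

\begin{proof}
It suffices to treat fixed $\omega$. Give each $x_k$ its own mean, and let $\Psi$ be $\E f$ as a function of the vector of means. It extends to an entire function on $\mathbb C^t$ with
\begin{equation}\label{eq:psi}
\Psi(a+ib)=\E_a\left[f\exp\left(2i\langle b,x-a\rangle+|b|^2\right)\right],\qquad|\Psi(a+ib)|\le e^{|b|^2}.
\end{equation}

\emph{Two directions.} Put $\ell=\lceil1/\theta\rceil$. Let $\chi_k$ interpolate linearly between $0$ at even multiples of $\ell$ and $1$ at odd multiples, and set
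\[
v_k=\chi_k+(\chi_{k+1}-\chi_k)w_{k+1}/\alpha_k\in[-1,2].
\]
Feeding $v$ into the recursion for $D$ produces $\chi_kw_k$, and feeding in $\mathbf 1-v$ produces $(1-\chi_k)w_k$. We claim that $|\Psi(a+ib)|\le8e$ for all real $a$ when $b=\lambda v$ or $b=\lambda(\mathbf 1-v)$, with $\lambda$ real and $|\lambda|\le2\rho$.

Cut time at the even multiples of $\ell$ in the first case, and at the odd multiples in the second. This makes $n\le3h$ blocks of length at most $2\ell$. Condition on $D$ at the cuts. On each block but the last, this fixes the single linear form $\sum_kw_{k,t'}x_k$, where $k$ ranges over the block and $t'$ is its end. The response to $b$ vanishes at both ends of the block, so $b$ is orthogonal to this form there.

After conditioning, the blocks are still independent, and the memory at the cuts is an $m$-state Markov chain. In the last block, replace $f$ by a random sign with mean $f$, recorded in two of the $m$ states. By the orthogonality just noted, the exponential in (\ref{eq:psi}) is a product of block factors
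\[
\Lambda_j=\exp(i\kappa_jZ_j+\kappa_j^2/2),\qquad0\le\kappa_j\le C|\lambda|/\sqrt\theta\le1,
\]
with $Z_j$ standard normal under the conditional law. Each satisfies $\E\Lambda_j=1$ and $|\Lambda_j-1|\le2\kappa_j(1+|Z_j|)$.

Set $\Lambda_j-1$ to zero where $|Z_j|>C\sqrt{\log H}$, and recentre. This gives $\tilde\Lambda_j$ with
\[
\E\tilde\Lambda_j=1,\qquad|\tilde\Lambda_j-1|\le C\kappa_j\sqrt{\log H}\le\frac1{\Gamma(m,3h)},\qquad\E|\Lambda_j-\tilde\Lambda_j|\le\frac1{8n}.
\]
Weight the transitions of block $j$ by $\tilde\Lambda_j$. By Lemma \ref{lem:matrix}, every consecutive product of the resulting matrices has $\ell_\infty$ operator norm at most $8$. Weighting by $\Lambda_j$ instead changes each matrix by at most $1/(8n)$ in this norm. Expanding the product bounds it by $8(1+1/n)^n\le8e$. Averaging over the conditioning proves the claim.

\emph{Combining the directions.} By (\ref{eq:psi}), the function
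\[
\zeta\mapsto\Psi\big(a+i\lambda(\mathbf 1-v)+\zeta\lambda(2v-\mathbf 1)\big)
\]
is bounded on $0\le\mathrm{Im}\,\zeta\le1$. By the claim its modulus is at most $8e$ on both boundary lines. The three-lines theorem gives the same bound at $\zeta=i/2$, where its value is $\Psi(a+i\lambda\mathbf 1/2)$. Take $a$ to be a multiple of $\mathbf 1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:little}]
Let $\sigma=1$ and $1\le h\le H$. By (\ref{eq:basic}), $\theta=h/T\le1$. Let $t_0$ be the number of rounds with $\alpha_t\ge\theta$; these rounds come first. We consider (\ref{eq:kink}) for real $|\Delta|\le\rho$, noting that $\rho\le\sqrt\theta$.

\emph{Rounds $t\ge t_0$.} Put $\psi_t=R_{t-1}^2\nu_t$, so that $\psi_0=0$. We have $R_{t-1}\ge(1-\alpha_t/H)R_t$ and $1-\alpha_t\le(1-\gamma\alpha_t)(1-\alpha_t/H)$. Therefore
\[
\psi_{t+1}\le(1-\gamma\alpha_t)^2\psi_t+\alpha_t^2R_t^2.
\]
By (\ref{eq:basic}), $\psi_{t_0}\le2\eps^2$. Induction from $t_0$ then gives
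\[
\psi_t\le2\eps^2\prod_{t_0\le k<t}(1-\gamma\alpha_k)^2+\theta/\gamma.
\]
Since $|\Phi_t(\Delta)|\le|\Delta|+\sqrt{\nu_t}$ and $R_t\le2R_{t-1}$,
\begin{equation}\label{eq:tail}
\sum_{t\ge t_0}\alpha_tR_t|\Phi_t(\Delta)|\le h|\Delta|+2\sum_{t\ge t_0}\alpha_t\sqrt{\psi_t}\le C(\eps+h\sqrt\theta).
\end{equation}

\emph{Rounds $t<t_0$.} Set $g_t$ to zero where $|g_t|>H/\eps$. As $\E D_t^2\le2$, this changes $\sum_{t<t_0}\alpha_tR_t\Phi_t$ by at most $2\eps$. By Lemma \ref{lem:strip}, the modified sum is entire and bounded by $CH^2/\eps$ on the disc of radius $\rho$. Cauchy's estimates show that its Taylor polynomial of degree $\lceil CL\rceil$ is within $\eps$ of it on $[-\rho/2,\rho/2]$.

By (\ref{eq:kink}) and (\ref{eq:tail}), this polynomial is within $C(\eps+h\sqrt\theta)$ of $H|\Delta|$ on that interval. Theorem \ref{th:bern} says that the error is at least $cH\rho/L$. Multiplying by $\sqrt T$ and using $\log H\le L$,
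\begin{equation}\label{eq:master}
\frac{cH\sqrt h}{\Gamma(m,3h)L^{3/2}}\le\eps\sqrt T+h^{3/2}.
\end{equation}
Using the two bounds in the definition of $\Gamma$, each of the choices
\[
h=\frac{H}{(CL)^{m+3/2}},\qquad h=c\left(\frac{H}{m^{1/3}L^{3/2}}\right)^{3/4}
\]
makes the left side at least $2h^{3/2}$. Hence $\eps^2T\ge h^3$. If the chosen $h$ is below $1$, this inequality follows from (\ref{eq:basic}) instead. The two choices give the two terms in the theorem.

For a constant rate, (\ref{eq:basic}) gives $\alpha\ge H/(2T)$. With $h=H/2$ there are no rounds $t\ge t_0$, so the last term of (\ref{eq:master}) is absent. This yields $\eps^2T\ge cH^{7/3}m^{-2/3}L^{-3}$.
\end{proof}

\section{Enough Memory}

We prove Theorem \ref{th:enough} with $\sigma=1$. Choose large constants $C_2,C_3$, then a large $C_1$, and set
\[
N=\left\lceil\frac{C_1H^2L^2}{\eps^2}\right\rceil,\quad\alpha=\frac{C_2H^4L}N,\quad\alpha'=\frac{C_2HL}N,\quad E=C_3H\sqrt{\alpha L},\quad B=16HE.
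\]
Thus $B$ is a constant multiple of $H^4L/\sqrt N$, and $B\le1/10$ because $\eps\le H^{-3}$. The method runs for $T=4N$ rounds.
\begin{enumerate}
\item For $2N$ rounds, use the max with rate $\alpha$. Then keep only the actions within $2E$ of their row maximum, as in action elimination \cite{elim}.
\item For $N$ rounds, use (\ref{eq:counter}) over the kept actions, with rate $\alpha$, grid spacing $1/B$ and largest value $\lceil2NB^2\rceil/B$. Then let $\pi(s)$ be a kept action whose counter is zero.
\item For $N$ rounds, use $V_t(s)=Q_t(s,\pi(s))$ with rate $\alpha'$.
\end{enumerate}
This rule is shift invariant. Each action needs one of $CH^8L^2$ symbols, including one for being discarded. Since one counter per row is zero, the bound on $m$ follows.

Write $e_t=\mn{Q_t-Q_*}$, let $\bar r$ be the mean reward and $P$ the transition kernel, and put
\[
\xi_t=r_t+\gamma V_t(s'_t)-\bar r-\gamma PV_t.
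\]
Given the past, each entry of $\xi_t$ is centred and sub-Gaussian with parameter $1+\mn{V_t-V_*}$. We apply concentration inequalities to martingales whose increments are set to zero once the stated bounds on the iterates have failed. Each estimate at time $t$ uses only earlier rounds, so induction shows that no failure occurs. By a union bound, all the estimates hold together outside an event of probability $e^{-CL}$, with $C$ as large as we wish.

\emph{A tracking bound.} Suppose that from round $t_1$ the rate is $\alpha$ and $\mn{V_t-V_*}\le\min(b,e_t+\delta)$. Let $X_{t_1}=0$ and $X_{t+1}=(1-\alpha)X_t+\alpha\xi_t$. Azuma's inequality gives $\mn{X_t}\le x:=(1+b)E/(4H)$. The remainder $Y_t=Q_t-Q_*-X_t$ obeys
\[
\mn{Y_{t+1}}\le(1-\alpha/H)\mn{Y_t}+\alpha\gamma(x+\delta),
\]
and therefore
\begin{equation}\label{eq:track}
e_t\le(1-\alpha/H)^{t-t_1}e_{t_1}+H\delta+(1+b)E/4.
\end{equation}

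\emph{Stage 1.} Here $\delta=0$. For the first $N$ rounds take $b=2H$. Then (\ref{eq:track}) maintains $e_t\le2H$ and gives $e_N\le1/2$. For the next $N$ rounds take $b=1$, which gives $e_{2N}\le E$. So every optimal action is kept, and every kept action has $V_*(s)-Q_*(s,a)\le4E$.

\emph{Stage 2.} Since $V_t$ averages over kept actions, (\ref{eq:track}) applies with $b=1$ and $\delta=4E$. It gives $e_t\le5HE$, and hence $|V_t(s)-Q_t(s,a)|\le B$ for kept $a$.

A rounding error is centred, has size at most $1/B$, and has conditional variance at most $|V_t(s)-Q_t(s,a)|/B\le1$. By Freedman's inequality, the partial sums of these errors are bounded by $C(\sqrt{NL}+L/B)\le C\sqrt{NL}$. The counters therefore stay below $3NB/2$, and the cap is never used.

Let $\bar V$ be the average of $V_t$ over this stage. Sum (\ref{eq:update}) and (\ref{eq:counter}) over the stage. The average of $\xi_t$ is $O(\sqrt{L/N})$, and the boundary term satisfies $\mn{Q_{3N}-Q_{2N}}/(\alpha N)\le B/(\alpha N)\le C/\sqrt N$. Thus, for every kept action,
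\[
\bar V(s)=\bar r(s,a)+\gamma P\bar V(s,a)+G_{3N}(s,a)/N+O\big(\sqrt{L/N}\big).
\]
The counter term is non-negative along an optimal policy and zero along $\pi$. Solving the two resulting inequalities gives
\[
V_*-CH\sqrt{L/N}\le\bar V\le V^\pi+CH\sqrt{L/N}.
\]
So $\mn{Q_*-Q^\pi}\le\mn{V_*-V^\pi}\le\eps/4$.

\emph{Stage 3.} Let $P^\pi$ be the state-action kernel of $\pi$. The matrix $K=I-\alpha'(I-\gamma P^\pi)$ is non-negative with row sums $1-\alpha'/H$, and
\[
Q_t-Q^\pi=K^{t-3N}(Q_{3N}-Q^\pi)+\alpha'\sum_{3N\le k<t}K^{t-1-k}\xi_k.
\]
While $\mn{V_k-V_*}\le1$, each entry of the $k$th noise term is conditionally sub-Gaussian with parameter $2\alpha'(1-\alpha'/H)^{t-1-k}$. The total noise is then at most $C\sqrt{\alpha'HL}\le\eps/8$, which maintains $\mn{V_t-V_*}\le1$. At $t=T$ the first term is at most $e^{-C_2L}\le\eps/8$. Hence $e_T\le\eps/2$.

Finally, $\mn{Q_T}\le H\max|r_t|$ always holds, so $\E e_T^4\le CH^8SAT$. By Cauchy--Schwarz the exceptional event adds at most $\eps^2/2$ to $\E e_T^2$. \qed

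\medskip
Stage 1 alone, with $N=\lceil C_1H^3L^2/\eps^2\rceil$ and $\alpha=C_2HL/N$, gives $e_{2N}\le E\le\eps/2$ by the same argument. This is the upper bound for plain Q-learning used in the corollary.

\section{Deterministic Rewards}

We prove Theorem \ref{th:none}(b). The noise now comes from rare transitions, and randomly chosen reward offsets take the place of shift invariance. Rounds with $\alpha_t=0$ change nothing and may be deleted. Since $\hat Q=Q_T$, we have $R_t=\prod_{t<j<T}(1-\alpha_j/H)$ for $t\ge-1$.

\emph{The MDPs.} There are two absorbing states, $\top$ with reward $1$ and $\bot$ with reward $0$. A test state has reward $0$, stays put with probability $\gamma$, and otherwise moves to $\top$ or $\bot$ with equal probability. These three states have one action each.

States $1,\dots,n$, with $n=\lceil H\rceil$, have two actions. Either action at $i$ leads to $i+1$ with probability $1-\lambda$, and to each of $\top,\bot$ with probability $\lambda/2$. Here $\lambda=11/H$, and $n+1$ means $\bot$. The two rewards at $i$ are
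\[
u_i\pm d\,v_i,\qquad u_i=\tfrac12+\tfrac14U_i,\qquad d=K\eps/H.
\]
The $U_i$ and $v_i$ are drawn once, independently, from a fixed smooth symmetric density supported on $[-1,1]$. The constant $K\ge1$ is fixed at the end. We assume $H\ge4K^2$, and the constants below do not depend on $K$.

Primes denote the run with $2d$ in place of $d$, using the same $U_i$, $v_i$, transitions and $\omega$. Define $M_t(i)$, $D_t(i)$ and $g_t(i)$ as in Section \ref{sec:demo}. All table entries lie in $[0,H]$. The expected half-sums of $Q_*(1,\cdot)$ in the two runs differ by
\[
d\,\E|v_1|\sum_{j=1}^{n-1}\big(\gamma(1-\lambda)\big)^j\ge cHd.
\]
Accuracy $\eps$ therefore implies
\begin{equation}\label{eq:sep}
|\E(M_T(1)-M'_T(1))|\ge cK\eps-2\eps.
\end{equation}

\emph{The learning rates must be small.} We have $V_t(\top)=H(1-R_{-1}/R_{t-1})$, so accuracy forces $R_{-1}\le\eps/H$. Call round $t$ \emph{late} if $R_t\ge4\eps/H$; then $V_t(\top)\ge H/2$. At every non-absorbing state, the conditional variance of the target is at most $CH$, and in late rounds it is at least $cH$.

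The test state follows a linear recursion with factor $1-\alpha_t(1-\gamma^2)\ge(1-\alpha_t/H)^2$. Its final variance gives
\[
cH\sum_{k\text{ late}}\alpha_k^2R_k^4\le\eps^2.
\]
Suppose $R_t\ge8\eps/H$. The rounds $k\le t$ with $R_k\ge R_t/2$ are late. Their factors $1-\alpha_k/H$ have product below $1/2$, so their rates sum to at least $H/2$. Since $\alpha_k\ge\alpha_t$, it follows that
\begin{equation}\label{eq:small}
\alpha_t\le C\beta_t^2/H,\qquad\text{where }\beta_t=\eps H^{-1/2}R_t^{-2}\ge2d.
\end{equation}
For $R_t<8\eps/H$ this holds because $\alpha_t\le1$.

The inequalities $1-\alpha\le(1-\alpha/H)^4$ and $1-\alpha\le(1-\alpha/2)(1-\alpha/H)^2$ now give
\begin{equation}\label{eq:weights}
\max_{k<t}w_{k,t}\le C\beta_t^2/H,\qquad\sum_{k<t}w_{k,t}\beta_k\le C\beta_t.
\end{equation}
In particular, $\E|g_t(i)|\le\E|D_t(i)|\le2d+C\sqrt{H\nu_t}\le C\beta_t$ in both runs.

\emph{Propagation.} For a random vector $X$, let $\|X\|$ denote either $\max_i|\E X(i)|$ or $\max_i\E|X(i)|$. In both cases the update gives
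\[
\|M_{t+1}-M'_{t+1}\|\le(1-\lambda\alpha_t)\|M_t-M'_t\|+\alpha_t\|g_t-g'_t\|.
\]
Since $1-\lambda\alpha\le(1-\alpha/H)^{11}$,
\begin{equation}\label{eq:prop}
\|M_t-M'_t\|\le\sum_{k<t}\alpha_k\left(\frac{R_k}{R_{t-1}}\right)^{11}\|g_k-g'_k\|,\qquad\text{where }\sum_{k<t}\frac{\alpha_kR_k}{R_{t-1}}\le H.
\end{equation}
The second choice of norm yields the rough bound $\E|V_t(i)-V'_t(i)|\le CH\beta_t$.

\emph{One target.} We claim that for all $i$ and $t$,
\begin{equation}\label{eq:one}
|\E(g_t(i)-g'_t(i))|\le\frac{Cd^2}{\sqrt{H\alpha_t}}+C\eps^2\sqrt H\,R_t^{-10}.
\end{equation}
Write $\beta=\beta_t$. If $\beta>1$, the bound $C\beta\le C\beta^2$ suffices. So assume $\beta\le1$, which implies $R_t\ge8\eps/H$. As above, the late rounds before $t$ have total rate at least $H/2-1$. Hence $w_t\ge1/2$ and, by telescoping,
\[
\sum_{k<t,\ k\text{ late}}w_{k,t}^2\ \ge\ \frac{\alpha_t}2\sum_{k<t,\ k\text{ late}}\left(1-(1-\alpha_k)^2\right)\prod_{k<j<t}(1-\alpha_j)^2\ \ge\ \frac{\alpha_t}4.
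\]

Condition on $\omega$ and on all rewards and samples at states beyond $i$. This fixes the sequences $V_k(i+1)$ and $V'_k(i+1)$. Then
\[
(M_t(i),D_t(i))=w_t(u_i,d\,v_i)+(\mu,0)+\sum_{k<t}w_{k,t}\xi_k,
\]
where $\mu$ is fixed and the $\xi_k$ are independent centred vectors, also independent of $(u_i,v_i)$. Each $\xi_k$ is the half-sum and half-difference of two independent copies of a centred target. It therefore has covariance $\sigma_k^2I$ with $\sigma_k^2\le CH$, and $|\xi_k|\le CH$.

Put $\tau^2=\sum_kw_{k,t}^2\sigma_k^2$, so that $cH\alpha_t\le\tau^2\le C\beta^2$. The variance $\sigma_k^2$ is a $C$-Lipschitz function of $V_k(i+1)$, because $\lambda H=11$. The rough bound and (\ref{eq:weights}) give
\begin{equation}\label{eq:params}
\E|\mu-\mu'|\le CH\beta,\qquad\E|\tau^2-\tau'^2|\le C\beta^3.
\end{equation}

Write $g_t(i)=g(M_t(i),D_t(i))$, where $|g(x)|\le|x_2|$, and let $F_d(x)=\E g(x+w_t(u_i,d\,v_i))$. Differentiating the densities of $u_i$ and $v_i$ gives
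\[
|\partial_1^j\partial_2^lF_d(x)|\le Cd^{-l}(|x_2|+d),\qquad j+l\le3,
\]
and likewise for $F_{2d}$. We make three replacements.
\begin{enumerate}
\item In each run, replace the $\xi_k$ one at a time by Gaussians with the same covariance (Lindeberg's method). The first two Taylor terms cancel. For both kinds of variable, $\E|\xi_k|^3\le CH^2$ and $\E|\xi_k|^4\le CH^3$. By (\ref{eq:weights}), the total error is at most
\[
Cd^{-3}\sum_kw_{k,t}^3H^2(\beta+w_{k,t}H)\le C\beta^5/d^3.
\]
What remains is $J(d,\mu,\tau)=\E F_d((\mu,0)+\tau Z)$ and $J(2d,\mu',\tau')$, with $Z$ standard normal in the plane.
\item Replace $(\mu',\tau')$ by $(\mu,\tau)$. We have $|\partial_\mu J|\le C\beta$ and, by the heat equation, $|\partial_{\tau^2}J|\le C\beta/d^2$. By (\ref{eq:params}), the expected error is at most $C(H\beta^2+\beta^4/d^2)$.
\item Replace both $d$ and $2d$ by $0$. The two arguments of $g$ are now independent, and $v_i$ is symmetric. Conditioning on the first argument and applying Lemma \ref{lem:gauss} bounds the error by $Cd^2/\tau$.
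\end{enumerate}
Since $d\ge\eps/H$, the first two errors are at most $C\eps^2\sqrt HR_t^{-10}$. This proves (\ref{eq:one}).

\emph{Conclusion.} Insert (\ref{eq:one}) into (\ref{eq:prop}) with the first choice of norm. By Cauchy--Schwarz, $\sum_t\sqrt{\alpha_t}R_t\le\sqrt{HT}$. Together with (\ref{eq:sep}), this gives
\[
cK\eps-2\eps\le CK^2\eps^2\sqrt T/H^2+C\eps^2H^{3/2}.
\]
Fix $K$ so that the left side is at least $2\eps$. For $\eps\le cH^{-3/2}$ the last term is at most $\eps$. Hence $\sqrt T\ge cH^2/\eps$. \qed

\end{document}
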